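# Optimal Round Complexity of Global Updates for Federated Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated linear bandit algorithm can refit its shared model in one round of communication. Generalized linear models have no closed-form estimator, and FedGLB-UCB (Li and Wang, 2022) spends $\tilde O(\sqrt n)$ rounds on each refit to $n$ samples. We determine the number of rounds this step needs, up to an additive constant. Suppose each client sends $d^{\alpha}$ bits per round, where $\alpha>2$ is not an integer, and the dimension $d$ lies between a power of $\log n$ and a small power of the local sample size. Then the optimal number of rounds is
$$\frac{\log(\log n/\log d)}{\log\lfloor\alpha\rfloor}\pm O(1).$$
The lower bound holds for arbitrary randomized protocols, with two clients and well-specified rewards, in every nondegenerate exponential family with bounded rewards. In particular, no protocol with $d^{3-\Omega(1)}$-bit messages has a higher order of convergence than Newton's method. We also show that the cost recurs at every global update and on every client's link.

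## 1 Introduction

In federated bandit learning, $N$ clients interact with a common environment and occasionally fit a joint model through a server. For linear rewards, each client sends one matrix and one vector, from which the server recovers the pooled estimator (Wang et al., 2020). Li and Wang (2022) extended this framework to generalized linear bandits (GLB). At time $t$, with $n=Nt$ samples, their algorithm FedGLB-UCB minimizes the average regularized loss to accuracy $n^{-2}$ by accelerated gradient descent (AGD). This takes $O(\sqrt n\log n)$ rounds, and it causes the factor $\sqrt T$ in their communication cost over horizon $T$.

Li and Wang argue that this step is nearly optimal, using a lower bound of Arjevani and Shamir (2015). They leave a communication lower bound for their own setting open. The cited bound, however, concerns a restricted class of methods that exchange vectors. Its hard instances are quadratic, so they are solved in one round once matrices may be sent, and FedGLB-UCB already sends matrices. Preconditioning with them removes the factor $\sqrt n$. What remains is to find out how much interaction a nonlinear link forces when the content of the messages is unrestricted.

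We answer this question. Fix an integer $k\ge2$, and allow messages of between $d^{k+\gamma}$ and $d^{k+1-\gamma}$ bits. The smallest achievable distance to the pooled estimator after $J$ rounds is then
$$d^{-\Theta(k^J)},$$
for $J$ between a constant and a small multiple of $\log d$. The upper bound comes from exchanging Taylor polynomials of degree $k$, and its ingredients are standard. Our main contribution is the lower bound. It shows that the order of convergence cannot be raised until a message is nearly large enough to hold the whole next derivative tensor.

We derive two further consequences. Over a sequence of global updates, the cost is paid afresh each time, whatever the parties remember. The same number of rounds is also needed just to reproduce the arm choices of the pooled model. Our lower bounds concern these tasks. We do not claim that every algorithm with the same order of regret must perform them.

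## 2 Related Work

GLB was introduced by Filippi et al. (2010). Communication lower bounds for federated bandits have mostly addressed multi-armed and linear models (Wang et al., 2020; He et al., 2022; Amani et al., 2023; Salgia and Zhao, 2023). In these models a single exchange computes the pooled estimator, so our question does not arise.

Fitting a federated generalized linear model by summing local gradients and Hessians is established practice (Wu et al., 2012). Safaryan et al. (2022) study compressed versions. Huggins et al. (2017) use polynomial summaries of the likelihood, and Zhang (2026) observes that federated third-order methods need fewer rounds than Newton's method. The local convergence of higher-order methods is well understood (Doikov and Nesterov, 2022). These works give algorithms, and do not exclude better messages of the same length.

Two earlier lower bounds are closest to ours. Arjevani and Shamir (2015) prove a bound without structural assumptions for one round and fewer than $d^2/128$ bits, and they ask for such bounds with several rounds. Arjevani et al. (2019) show that a $\log\log(1/\epsilon)$ term is necessary for methods that query a second-order oracle on a specially designed convex function. We allow arbitrary messages, and our objective is the likelihood of a prescribed model.

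Other unrestricted lower bounds concern linear programming (Assadi et al., 2019), total bit complexity (Ghadiri et al., 2024), and statistical risk under quantization (Barnes and Özgür, 2019). To our knowledge, none identifies an order of superlinear convergence.

Our induction over rounds is modeled on pointer chasing (Nisan and Wigderson, 1993), with Wasserstein distance as the measure of progress. The auxiliary iteration in our proof combines one party's exact loss with an expansion of the other's, as in surrogate likelihood methods (Jordan et al., 2019). Our warm start combines leverage-score sampling (Spielman and Srivastava, 2011) with the control variate of Johnson and Zhang (2013).

## 3 Preliminaries

We recall the learning problem and then define the protocols to which our bounds apply.

### 3.1 Federated Generalized Linear Bandit

At each time $s\le T$, each of $N\ge 2$ clients picks a context $x_{s,i}$ from an arm set in the unit ball of $\mathbb R^d$. Given the past of the whole system, the reward $y_{s,i}$ has density
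$$\exp\big(y\,x_{s,i}^\top\theta_\star-m(x_{s,i}^\top\theta_\star)\big)$$
with respect to a fixed measure that has bounded support and is not a point mass. The parameter $\theta_\star$ lies in $\mathcal B=\{\theta:\|\theta\|\le S\}$. Logistic rewards are the main example.

Write $\mu=\dot m$. There are constants with $0<c_\mu\le\dot\mu\le k_\mu$ on $[-S,S]$. The noise $\eta=y-\mu(x^\top\theta_\star)$ is conditionally centered, has variance $\dot\mu(x^\top\theta_\star)$, and is bounded by some $R_{\max}$. This is the model of Li and Wang with unit scale parameter. The link $\mu$ is real analytic on $\mathbb R$, bounded and nonconstant. Hence none of its derivatives vanishes on an interval.

### 3.2 Protocols for the Global Update

Fix $\lambda>0$. At time $t$, put $n=Nt$ and
$$L_i(\theta)=\sum_{s\le t}\big[m(x_{s,i}^\top\theta)-y_{s,i}x_{s,i}^\top\theta\big],\qquad L(\theta)=\sum_iL_i(\theta)+\frac\lambda2\|\theta\|^2,\qquad \hat\theta=\arg\min_{\mathcal B}L .$$
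Let $V_i=\sum_s x_{s,i}x_{s,i}^\top$ and $A=\frac{\lambda}{c_\mu}I+\sum_iV_i$. Then $c_\mu A\preceq\nabla^2L\preceq k_\mu A$ on $\mathcal B$.

Throughout, we fix an integer $k\ge2$ and $\gamma\in(0,1/2)$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $k,\gamma,S,\lambda$ and the reward family. They may change from line to line. Except in Corollary 7, we assume $d\ge C$.

Call $\theta\in\mathcal B$ *accurate* if $L(\theta)-L(\hat\theta)\le1/n$. This is the requirement $\epsilon_t=n^{-2}$ of FedGLB-UCB for the average loss $L/n$. Since $L$ is $Cn$-Lipschitz on $\mathcal B$ and $\lambda$-strongly convex,
$$\|\theta-\hat\theta\|\le cn^{-2}\ \Longrightarrow\ \theta\text{ is accurate}\ \Longrightarrow\ \|\theta-\hat\theta\|\le\sqrt{2/(\lambda n)}.\tag{1}$$

A *$(J,M)$-protocol* runs for $J$ rounds after the data have been collected. In each round, all clients simultaneously send $M$ bits to the server, which replies with messages of any length. The server then outputs $\theta^{\rm out}\in\mathcal B$. Computation and shared randomness are unrestricted.

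**Obstacles to a lower bound.** Two features distinguish this problem from the usual constructions.

- *The loss is prescribed and analytic.* We cannot hide information in a small region by modifying the objective there. We choose only the contexts, and the rewards are random.
- *Messages are much longer than the answer.* A client can report its gradient at polynomially many points. A small gain in accuracy therefore cannot be charged to a large number of bits.

## 4 Methodology

We first describe the hard instance and a matching protocol, and then state their guarantees. Full proofs are in the appendix.

### 4.1 Hard Instance and Matching Protocol

**• Random polynomials.** Let $G=(G_H)$ have independent standard Gaussian entries, indexed by the $(k+1)$-element subsets $H$ of $[d]$. Define
$$p_G(u)=\sum_HG_H\prod_{l\in H}u_l,\qquad f_G(u)=-\sqrt{k!/d}\;\nabla p_G(u).$$
The map $f_G$ is linear in $G$ and homogeneous of degree $k$ in $u$. We will plant $p_G$ in the Taylor expansion of a client's loss.

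**• Contexts.** Choose $z_0$ with $|z_0|\le S/4$ and $\mu^{(k)}(z_0)\ne0$. Set $\tau=1/(2\sqrt{k+1})$ and
$$\theta_\star=\frac{2z_0}{\sqrt d}\mathbf 1,\qquad x_I=\frac{\mathbf 1}{2\sqrt d}+\tau\mathbf 1_I\quad\text{for } I\subseteq[d],\ |I|\le k+1 .$$
Then $\|\theta_\star\|\le S/2$ and $\|x_I\|\le1$. There are at most $d^{k+1}$ sets $I$. Since $x_I^\top\theta_\star=z_0+O(d^{-1/2})$, the numbers $\kappa_I=\mu^{(k)}(x_I^\top\theta_\star)$ satisfy $c\le|\kappa_I|\le C$.

Taking a mixed finite difference of $z\mapsto z^{k+1}$ gives
$$\sum_{I\subseteq H}(-1)^{k+1-|I|}(x_I^\top u)^{k+1}=(k+1)!\,\tau^{k+1}\prod_{l\in H}u_l .$$
Hence the weights $w_I=(-1)^{k+1-|I|}\tau^{-k-1}\kappa_I^{-1}\sum_{H\supseteq I}G_H$ satisfy
$$\sum_Iw_I\frac{\kappa_I}{(k+1)!}(x_I^\top u)^{k+1}=p_G(u).\tag{2}$$

**• Batches.** Put $K=d^{k+2}$. Let $\xi_I$ be the integer nearest to $Kw_I$, clipped to $[-K^3,K^3]$. A *batch* consists of $K^{10}$ copies of each standard basis vector and $K^3+\xi_I$ copies of each $x_I$, with independent rewards drawn from the model.

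A batch has at most $K^{11}$ samples. It is presented through singleton arm sets and padded with zero contexts. Up to a constant, its loss is $\Phi+P$, where
$$\Phi(\theta)=K^{10}\sum_lm(\theta_l)+K^3\sum_Im(x_I^\top\theta),\qquad P(\theta)=\sum_I\xi_I\,m(x_I^\top\theta)-\sum_{(x,y)}y\,x^\top\theta .$$
The deterministic part $\Phi$ makes the Hessian nearly a multiple of the identity near $\theta_\star$. The random part $P$ carries $p_G$.

**• Matching protocol.** Algorithm 1 first approaches $\hat\theta$ and then exchanges Taylor polynomials. Here $\rho_0$ is a small constant, fixed in Appendix E.

> **Algorithm 1: Taylor-Update of order $k$**
>
> 1. Client $i$ computes $\theta^{(i)}=\arg\min_{\mathcal B}\{L_i+\frac\lambda2\|\cdot\|^2\}$ and sends $V_i$. The server returns $A$.
> 2. Obtain a point $\theta$ by one of the two warm starts below.
> 3. In each remaining round, client $i$ sends the degree-$k$ Taylor polynomial of $L_i$ at $\theta$. The server adds these polynomials to the regularizer. It replaces $\theta$ by the minimizer of the sum over $\{\theta'\in\mathcal B:\|\theta'-\theta\|\le\rho_0\}$.

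The *sampled start* takes a constant number of rounds. In each, a client sends an unbiased estimate of its loss, built from $q=\lceil d^{1+\gamma/2}\rceil$ sampled contexts and a control variate.

The *aggregated start* sends no individual contexts, in keeping with the data restriction of Li and Wang. The server merges the local models by minimizing $\sum_i\|\theta-\theta^{(i)}\|_{V_i}^2$ over $\mathcal B$. It then takes projected gradient steps preconditioned by $A$.

### 4.2 Theoretical Analysis

**• Hiding the direction of the error.** We analyze a two-party game with $Q\ge2$ independent batches. Parties 1 and 2 each privately hold one batch, with arrays $G_1$ and $G_2$. The other batches and all coins are public. In each round, both parties write a message on a public board. Here $L$ and $\hat\theta$ refer to all $Q$ batches.

Call $G$ *regular* if the symmetric multilinear form of $p_G$ has operator norm at most $C_0\sqrt d$, with $C_0$ from Lemma A.2. Let $\pi$ be the projection onto the unit ball. Put $\phi_G=\pi\circ f_G$ for regular $G$, and $\phi_G=0$ otherwise. Let $[\,\cdot\,]$ denote rounding to a fixed $1/d$-net of the unit ball with at most $(3d)^d$ points.

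Let $\zeta=\sum\eta x$ be the noise vector of party 1, and let $s_0^2=dK^{10}\dot\mu(2z_0/\sqrt d)$. With $a(j)=1$ for even $j$ and $a(j)=2$ for odd $j$, define
$$v_0=\pi(\zeta/s_0),\qquad v_j=\phi_{G_{a(j)}}([v_{j-1}]).$$
The parties can publish one term of this sequence per round. The first lemma shows that they cannot go faster.

**Lemma 1 (Hidden Direction).** *Suppose party 2 alone writes a message in round 0, after which $J$ rounds are played, with $b$ bits written in total. Let $\Pi$ be an orthogonal projector of rank at most two, determined by the public information. Then*
$$\Pr\Big[\min_{j\le J}\|v_j\|<\tfrac12\Big]+\mathbb E\|\Pi v_J\|\le C^{J+1}\sqrt{(b+d^k)/d^{k+1}} .$$

To relate this sequence to $\hat\theta$, we run an auxiliary Taylor iteration alongside the given protocol. After round $j$, its iterate $\vartheta_j$ is public, and $\hat\theta-\vartheta_j$ is nearly parallel to $v_j$. An output much closer to $\hat\theta$ than $\vartheta_J$ would therefore reveal $v_J$.

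**Lemma 2 (Error after $J$ Rounds).** *There is a constant $C_1$ with the following property. In any $J$-round game with $M$-bit messages, every vector $\theta^{\rm out}$ determined by the public information satisfies*
$$\Pr\Big[\operatorname{dist}(\hat\theta,\mathbb R\theta^{\rm out})\le(Qd)^{-C_1k^J}\Big]\le C_1^{J+1}\sqrt{\frac{M+d^k\log(Qd)}{d^{k+1}}}.$$

**• Round complexity.** Lemma 2 and the analysis of Algorithm 1 give our main result.

**Theorem 3 (Optimal Order of Convergence).** *Let $J\le c\log d$.*

*(a) Let $t\ge d^{11(k+2)}$ and $M\le d^{k+1-\gamma}$. For every $(J,M)$-protocol there are $\theta_\star$ and a fixed sequence of contexts such that, with probability at least $0.9$,*
$$\|\theta^{\rm out}-\hat\theta\|>d^{-Ck^J}.$$

*(b) Let $J\ge C$, $\log n\le d^c$ and $M\ge d^{k+\gamma}$. Algorithm 1 with the sampled start is a $(J,M)$-protocol. For every $\theta_\star$ and every adaptive choice of contexts, with probability at least $0.9$,*
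$$\|\theta^{\rm out}-\hat\theta\|\le d^{-ck^J}.$$

**Corollary 4 (Rounds per Global Update).** *Let $(\log n)^C\le d\le t^{1/C}$ and $d^{k+\gamma}\le M\le d^{k+1-\gamma}$. Let $J^\star$ be the least $J$ for which some $(J,M)$-protocol is accurate with probability at least $0.9$ on every instance. Then*
$$\Big|J^\star-\log_k\frac{\log n}{\log d}\Big|\le C .$$

When $d$ is polylogarithmic in $n$, this gives $J^\star=(1+o(1))\log_k\log n$. The number of rounds must therefore grow with the amount of data, as Li and Wang expected, but only doubly logarithmically. The lower bound for $k=2$ covers the $d\times d$ matrices that their algorithm sends.

Inverse-polynomial accuracy also has a meaning in terms of actions. On an arm set $\{x,-x\}$ the two exploration bonuses are equal, so a UCB rule centered at $\hat\theta$ picks $\operatorname{sign}(x^\top\hat\theta)\,x$.

**Corollary 5 (Reproducing Arm Choices).** *Let $(\log t)^C\le d\le t^{1/C}$ and $M\le d^{k+1-\gamma}$. After a $(J,M)$-protocol, client 1 faces $t$ arm sets $\{x,-x\}$, with $x$ independent and uniform on the sphere, and does not communicate. Suppose that on every instance, with probability at least $0.9$, it makes all the same choices as the rule centered at $\hat\theta$. Then $J\ge\log_k(\log t/\log d)-C$.*

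**• Communication cost over the horizon.** Li and Wang measure cost by the number $C_T$ of transfers. For this measure, let each global update consist of *exchanges*. In an exchange, the server picks a client, sends it $M$ bits, and receives $M$ bits. The server may pick clients adaptively, and all parties remember earlier updates.

**Theorem 6 (Total Communication Cost).** *Let $d\ge(\log T)^C$ and $M\le d^{k+1-\gamma}$. Suppose global updates occur at times $p\lfloor T/B\rfloor$ for $p=1,\dots,B$, and each is accurate with probability at least $0.9$ on every instance. Then on some instance*
$$\mathbb E\,C_T\ge cNB\Big(\log\frac{\log T}{\log(NBd)}-C\Big).$$

**Corollary 7 (Upper Bound without Sharing Contexts).** *For all $d,N$ and $T\ge3$, run Algorithm 1 with $k=2$ and the aggregated start, so that each message contains $O(d^2)$ numbers. With probability at least $1-\delta$, at all times $t\le T$, it returns an accurate $\theta$ within $O(\log(Nd\log(T/\delta)))$ rounds, and $\|\theta-\theta_\star\|_A=O(\sqrt{d\log(n/\delta)})$.*

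Accuracy and this confidence bound are the two properties of the global model used in the regret analysis of FedGLB-UCB. Its event trigger fires $O(d\sqrt N\log(NT))$ times (Li and Wang, 2022, Appendix D). Substituting Algorithm 1 for AGD therefore changes its cost from $O(dN^2\sqrt T\log^2(NT))$ to
$$C_T=O\big(dN^{1.5}\log(NT)\,\log(Nd\log(T/\delta))\big).$$
The constant now depends polynomially on $k_\mu/c_\mu$.

For $B$ scheduled updates, Theorem 6 and Corollary 7 match at $\Theta(NB\log\log T)$ when $N,B,d$ are polylogarithmic in $T$ and $d\ge(\log T)^C$. Table 1 collects the bounds for one update.

*Table 1: Cost of one global update. The last two rows hold in the range of Corollary 4.*

| Method | Bits per message | Rounds |
|---|---|---|
| Sufficient statistics (linear rewards only) | $\tilde O(d^2)$ | $1$ |
| AGD, as in FedGLB-UCB | $\tilde O(d)$, after one matrix | $O(\sqrt n\log n)$ |
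| Algorithm 1, aggregated start, $k=2$ | $\tilde O(d^2)$ | $O(\log(Nd\log t))$ |
| Algorithm 1, sampled start | $d^{k+\gamma}$ | $\le\log_k(\log n/\log d)+C$ |
| Any protocol | $d^{k+1-\gamma}$ | $\ge\log_k(\log n/\log d)-C$ |

## 5 Conclusion

We determined the round complexity of the global update in federated GLB up to an additive constant. With $d^\alpha$-bit messages and non-integer $\alpha>2$, the best order of convergence is $\lfloor\alpha\rfloor$. No fixed polynomial message length recovers the constant round count of linear models.

The result is asymptotic, and we have not optimized the polynomial sample size of the hard instance. Two questions remain. The first is whether the additive-constant bound can be attained without sending sampled contexts. The second is what happens when $d$ is too small relative to $\log n$ for our bounds to apply.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
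- S. Amani, T. Lattimore, A. György, L. Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Arjevani, O. Shamir, R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. Mathematical Programming, 2019.
- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
- L. Barnes, A. Özgür. Minimax bounds for distributed logistic regression. arXiv:1910.01625, 2019.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- N. Doikov, Y. Nesterov. Local convergence of tensor methods. Mathematical Programming, 2022.
- C.-G. Esseen. On mean central limit theorems. Kungl. Tekniska Högskolans Handlingar, 1958.
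- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: the generalized linear case. NeurIPS, 2010.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
- J. He, T. Wang, Y. Min, Q. Gu. A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. NeurIPS, 2022.
- J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.
- R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- M. Jordan, J. Lee, Y. Yang. Communication-efficient distributed statistical inference. JASA, 2019.
- C. Li, H. Wang. Communication efficient federated learning for generalized linear bandits. arXiv:2202.01087, 2022.
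- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.
- M. Safaryan, R. Islamov, X. Qian, P. Richtárik. FedNL: making Newton-type methods applicable to federated learning. ICML, 2022.
- S. Salgia, Q. Zhao. Distributed linear bandits under communication constraints. ICML, 2023.
- D. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM Journal on Computing, 2011.
- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- Y. Wang, J. Hu, X. Chen, L. Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020.
- Y. Wu, X. Jiang, J. Kim, L. Ohno-Machado. Grid binary logistic regression (GLORE): building shared models without sharing data. JAMIA, 2012.
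- J. Zhang. Enhancing federated learning methods with third-order optimization. arXiv:2611.39291, 2026.

## Appendix A. Technical Lemmas

Write $W_1,W_2$ for the Euclidean Wasserstein distances and $\mathsf U$ for the uniform law on the unit sphere. In a vector identity, $O(r)$ denotes a vector of norm at most $Cr$. We use five published results.

- **(F1)** (Talagrand, 1996.) If $\mathsf N$ is a standard Gaussian law in any dimension, then $W_2(\nu,\mathsf N)^2\le2\,\mathrm{KL}(\nu\|\mathsf N)$ for every law $\nu$.
- **(F2)** (Esseen, 1958.) For i.i.d. real $X_s$ with mean zero and variance one, the law of $r^{-1/2}\sum_{s\le r}X_s$ is within $C\,\mathbb E|X_1|^3/\sqrt r$ of $N(0,1)$ in $W_1$.
- **(F3)** (Tropp, 2012.) If independent $d\times d$ matrices satisfy $0\preceq Y_s\preceq RI$ and $\sum\mathbb EY_s=I$, then $\sum Y_s\succeq I/2$ with probability at least $1-de^{-1/(8R)}$.
- **(F4)** (Abbasi-Yadkori et al., 2011.) With probability at least $1-\delta$, at all times, $\|\sum\eta x\|_{A^{-1}}^2\le R_{\max}^2\big(d\log(1+\frac{nc_\mu}{d\lambda})+2\log\frac1\delta\big)$. The same holds for one client's data, with $\frac\lambda{c_\mu}I+V_i$ in place of $A$.
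- **(F5)** (Blumer et al., 1989.) Fix a homogeneous halfspace in $\mathbb R^d$ and draw $t\ge2$ i.i.d. points. With probability at least $0.9$, every homogeneous halfspace that agrees with it on these points disagrees with it on mass at most $Cd\log t/t$.

**Lemma A.1 (Perturbation of Minimizers).** *Let $\theta_f,\theta_g$ minimize smooth functions $f,g$ over a compact convex set on which $\nabla^2g\succeq\sigma V$, where $\sigma>0$ and $V\succ0$. Then*
$$\|\theta_f-\theta_g\|_V\le\sigma^{-1}\|\nabla g(\theta_f)-\nabla f(\theta_f)\|_{V^{-1}}.$$
*Taking $f=0$ allows $\theta_f$ to be any point of the set.*

*Proof.* Put $\Delta=\theta_f-\theta_g$. Optimality gives $\nabla g(\theta_g)^\top\Delta\ge0\ge\nabla f(\theta_f)^\top\Delta$. Hence
$$\sigma\|\Delta\|_V^2\le(\nabla g(\theta_f)-\nabla g(\theta_g))^\top\Delta\le(\nabla g(\theta_f)-\nabla f(\theta_f))^\top\Delta.$$
Apply Cauchy–Schwarz. ∎

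**Lemma A.2 (Random Polynomial Maps).** *Let $u\sim\mathsf U$.*

1. *For a suitable $C_0$, a Gaussian $G$ is regular with probability at least $1-e^{-d}$. For regular $G$, the map $f_G$ is $C$-Lipschitz on the ball of radius 2, and no $\xi_I$ is clipped.*
2. *For every fixed array $G$, $\ \mathbb E_u\|f_G(u)\|^2\le(k+1)!\,d^{-k-1}\|G\|_2^2$.*
3. *With $G$ Gaussian, $\ \mathbb E_u\,W_1(\operatorname{law}(f_G(u)\mid u),\mathsf U)\le C/\sqrt d$.*

*Proof.* (1) At fixed unit arguments, the multilinear form of $p_G$ is Gaussian with variance at most one. Its norm is at most twice its maximum absolute value over arguments from a $1/(2k+2)$-net of the sphere. Such a net exists with at most $(4k+5)^d$ points, so a union bound proves the first claim.

For regular $G$ we have $\|\nabla^2p_G(u)\|\le C\sqrt d\,\|u\|^{k-1}$, which gives the Lipschitz bound. Evaluating the form at basis vectors gives $|G_H|\le C\sqrt d$. Thus $|Kw_I|\le CK^2<K^3-1$.

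(2) We have $\partial_lp_G(u)=\sum_{H\ni l}G_H\prod_{l'\in H\setminus\{l\}}u_{l'}$. Distinct monomials here are orthogonal, by sign symmetry. Each has second moment $1/(d(d+2)\cdots(d+2k-2))\le d^{-k}$. Sum over $l$ and multiply by $k!/d$.

(3) Given $u$, the vector $f_G(u)$ has law $N(0,\Sigma/d)$ for a matrix $\Sigma$ with $|\Sigma_{ll'}|\le k|u_lu_{l'}|$ when $l\ne l'$. The entry $\Sigma_{ll}$ is the probability that $k$ independent indices, drawn with probabilities $u_1^2,\dots,u_d^2$, are distinct and avoid $l$. Hence
$$0\le1-\Sigma_{ll}\le\min\{1,\ ku_l^2+k^2\|u\|_4^4\}.$$
Since $\mathbb E\|u\|_4^4\le3/d$, it follows that $\mathbb E_u\|\Sigma-I\|_F^2\le C$.

For $g\sim N(0,I/d)$ we have $\mathbb E_g\|\Sigma^{1/2}g-g\|^2\le\|\Sigma-I\|_F^2/d$. Also $g/\|g\|\sim\mathsf U$ and $\mathbb E\big|\|g\|-1\big|\le\sqrt{2/d}$. The triangle inequality finishes the proof. ∎

## Appendix B. Proof of Lemma 1

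In each round $j\ge1$, let party $a(j-1)$ also write $[v_{j-1}]$. By induction it can compute this vector. These additions cost $O(Jd\log d)$ bits. Let $\mathcal F_j$ be the public information after round $j$, and define
$$\varepsilon_j=\mathbb E\,W_1\big(\operatorname{law}(v_j\mid\mathcal F_j),\mathsf U\big).$$

**Initial term.** The vector $v_0$ is independent of $\mathcal F_0$, because only party 2 has spoken. Split $\zeta=\zeta'+\zeta''$ into the contributions of the basis vectors and of the $x_I$. We have $\mathbb E\|\zeta''\|^2\le CK^4$ and $s_0\ge cK^5$.

The coordinates of $\zeta'$ are independent. Each is a sum of $K^{10}$ i.i.d. bounded variables of variance $\dot\mu(2z_0/\sqrt d)\ge c_\mu$. Applying (F2) to each coordinate couples $\zeta/s_0$ to $N(0,I/d)$ with expected error $O(1/d)$. The map $\pi$ is 1-Lipschitz and fixes the sphere, so $\varepsilon_0\le C/\sqrt d$.

**Independence.** Fix $j\ge1$ and put $a=a(j)$. Given the public batches and coins, the inputs consistent with a transcript form a product set. The two private inputs are therefore independent given $\mathcal F_{j-1}$.

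Let $Z$ be the message of party $a$ in round $j$. It is a function of $\mathcal F_{j-1}$ and that party's input. The other party's message and $v_{j-1}$ are functions of $\mathcal F_{j-1}$ and the other input. This has two consequences:

- The law $\nu$ of $G_a$ given $\mathcal F_j$ is determined by $(\mathcal F_{j-1},Z)$.
- The law of $v_{j-1}$ given $(\mathcal F_{j-1},Z)$ equals its law given $\mathcal F_{j-1}$.

**One round.** For $u$ in the unit ball, let $\psi(u)=W_1(\operatorname{law}_{G\sim\nu}\phi_G(u),\mathsf U)$. Every $\phi_G$ is $C$-Lipschitz, so $\psi$ is $C$-Lipschitz. The two consequences above give
$$\varepsilon_j=\mathbb E\,\psi([v_{j-1}])\le\mathbb E\,\mathbb E_{u\sim\mathsf U}\psi(u)+C(\varepsilon_{j-1}+1/d).\tag{3}$$

By (F1), we can couple $G\sim\nu$ with a standard Gaussian array $G'$ so that $\mathbb E\|G-G'\|_2^2\le2\,\mathrm{KL}(\nu\|\mathsf N)$. Draw $u\sim\mathsf U$ independently of this pair. Apply Lemma A.2(2) to $G-G'$ and Lemma A.2(3) to $G'$. This yields
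$$\mathbb E_u\psi(u)\le\nu(G\text{ is not regular})+C\sqrt{\mathrm{KL}(\nu\|\mathsf N)/d^{k+1}}+C/\sqrt d .$$
The first term has expectation at most $e^{-d}$. The expected divergence is the mutual information between $G_a$ and $\mathcal F_j$, which is at most $b+CJd\log d$. Jensen's inequality and iteration of (3) now give, for all $j\le J$,
$$\varepsilon_j\le C^{J+1}\sqrt{(b+d^k)/d^{k+1}} .$$

**Conclusion.** The functions $v\mapsto1-\|v\|$ and $v\mapsto\|\Pi v\|$ are 1-Lipschitz and nonnegative on the unit ball. Their means under $\mathsf U$ are $0$ and at most $\sqrt{2/d}$. Hence
$$\Pr[\|v_j\|<1/2]\le2\varepsilon_j,\qquad \mathbb E\|\Pi v_J\|\le\varepsilon_J+\sqrt{2/d}.$$
Sum these bounds and enlarge $C$. ∎

## Appendix C. Proof of Lemma 2

Write $L=L_0+P_1+P_2$, where $P_1,P_2$ are the random parts of the private batches and $L_0$ is public. Set
$$h=QK^{10}\dot\mu(2z_0/\sqrt d),\qquad\rho=K^{-4},\qquad\omega=h^{-2k^J}/d .$$
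Let $U\subset\mathcal B$ be the ball of radius $\rho$ around $\theta_\star$. On $\mathcal B$, the derivatives of $P_1$ and $P_2$ of orders $2$ to $k+1$ have norm at most $Cd^{k+1}K^3=CK^4/d$.

**• The auxiliary iteration.** Begin with the public linear function $\mathcal T_{-1}(\theta)=-\nabla\Phi(\theta_\star)^\top\theta$. For $j=0,\dots,J$, put
$$R_j=P_{a(j)}-\mathcal T_{j-1},\qquad\text{so that}\qquad L-R_j=L_0+P_{a(j+1)}+\mathcal T_{j-1}.$$
Party $a(j+1)$ knows $L-R_j$ before round $j$. It computes the minimizer $\vartheta_j'$ of this function over $U$, and appends two objects to its message in round $j$:

1. A point $\vartheta_j$ from a fixed net of $U$, with $\|\vartheta_j-\vartheta_j'\|\le\omega$.
2. The degree-$k$ Taylor polynomial $\mathcal T_j$ of $P_{a(j+1)}$ at $\vartheta_j$, without its constant term. The coefficients are rounded so that the gradient and Hessian on $U$ change by at most $\omega$.

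Only party 2 speaks in round 0, as Lemma 1 requires. Each addition consists of $O(d^k)$ numbers of $O(k^J\log(Qd))$ bits. The augmented game thus writes
$$b\le C(J+1)\big(M+d^kk^J\log(Qd)\big)\tag{4}$$
bits in total.

On $U$, the basis contexts contribute $QK^{10}\operatorname{diag}(\dot\mu(\theta_l))$ to the Hessian of $L-R_j$. This matrix is within $CQK^{10}\rho$ of $hI$. All other terms contribute at most $CQK^4$ in norm. Therefore
$$\|\nabla^2(L-R_j)-hI\|\le h/d\quad\text{on }U.\tag{5}$$
In particular, $\vartheta'_j$ is unique.

**• A good event.** Let $\mathcal E$ be the event that $G_1,G_2$ are regular and
$$\|\hat\theta-\theta_\star\|\le\rho/2,\qquad\|\zeta\|\le h\rho/16 .$$
The function $L$ is $c_\mu QK^{10}$-strongly convex on $\mathcal B$, and $\mathbb E\|\nabla L(\theta_\star)\|^2\le CQdK^{10}$. Lemma A.1 gives $\mathbb E\|\hat\theta-\theta_\star\|^2\le CdK^{-10}$. Also $\mathbb E\|\zeta\|^2\le CdK^{10}$. By Markov's inequality and Lemma A.2(1), $\Pr[\mathcal E^c]\le C/d$.

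We now work on $\mathcal E$, where $\nabla L(\hat\theta)=0$. Put
$$\delta_j=\hat\theta-\vartheta_j,\qquad g_j=-\nabla R_j(\hat\theta)/h .$$
Since $\nabla R_0(\theta_\star)=\nabla(\Phi+P_1)(\theta_\star)=-\zeta$, we have
$$hg_0=\zeta+O(1).\tag{6}$$
For $j\ge1$, Taylor's theorem gives $\|hg_j\|\le CK^4$. In both cases $\|g_j\|\le\rho/8$.

By (5) and Lemma A.1, $\|\vartheta_j'-\hat\theta\|\le\rho/4$. Thus $\vartheta_j'$ is interior to $U$, and $\nabla(L-R_j)(\vartheta_j')=0$. Integrating (5) along the segment from $\vartheta_j'$ to $\hat\theta$ gives
$$\delta_j=g_j+O(\|g_j\|/d+\omega).\tag{7}$$

**• The error recursion.** Let $j\ge1$, and let $G,w,\xi$ belong to party $a(j)$. Apply the Lagrange remainder formula to $\mu$ for each context $x_I$. This gives
$$\nabla R_j(\hat\theta)=\sum_I\xi_I\frac{\mu^{(k)}(z_I)}{k!}(x_I^\top\delta_{j-1})^kx_I+O(\omega),$$
where $|z_I-x_I^\top\theta_\star|\le\rho$.

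Replacing $\mu^{(k)}(z_I)$ by $\kappa_I$ changes the sum by $O(\|\delta_{j-1}\|^k)$. Replacing $\xi_I$ by $Kw_I$ then changes it by $O(d^{k+1}\|\delta_{j-1}\|^k)$. By the gradient of (2), the resulting sum is $K\nabla p_G(\delta_{j-1})$. Hence
$$hg_j=K\sqrt{d/k!}\;f_G(\delta_{j-1})+O\Big(\frac Kd\|\delta_{j-1}\|^k+\omega\Big).\tag{8}$$

Define positive scales by
$$\alpha_0=\frac{\max\{s_0,\|\zeta\|\}}h,\qquad\alpha_j=\frac{K\sqrt{d/k!}}h\,\alpha_{j-1}^k\max\big\{1,\|f_{G_{a(j)}}([v_{j-1}])\|\big\}.$$
Then $\alpha_0\ge d/h$ and $\alpha_j\ge\alpha_{j-1}^k/h$. For $j\le J$, it follows that
$$\alpha_j\ge h^{-(1+k+\dots+k^j)}\ge h^{-2k^j}\ge d\omega.\tag{9}$$

Write $\delta_j=\alpha_j(v_j+e_j)$. Equations (6), (7) and (9) give $\|e_0\|\le C/d$. Suppose $\|e_{j-1}\|\le1$. By homogeneity and Lemma A.2(1),
$$f_G(\delta_{j-1})=\alpha_{j-1}^k\Big(f_G([v_{j-1}])+O(\|e_{j-1}\|+1/d)\Big).$$
Substituting this into (8), and then using (7) and (9), gives $\|e_j\|\le C(\|e_{j-1}\|+1/d)$.

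Thus $\|e_j\|\le C_2^{j+1}/d$ for a constant $C_2\ge1$, as long as these bounds stay below one. We may assume $C_2^{J+1}/d\le1/8$. Otherwise the probability bound in the lemma exceeds one for large $C_1$. Hence $\|e_J\|\le1/8$.

**• Conclusion.** Let $\Pi$ project onto the span of $\theta^{\rm out}$ and $\vartheta_J$. This projector is public after round $J$. Suppose that $\mathcal E$ holds, that $\|v_J\|\ge1/2$, and that
$$\operatorname{dist}(\hat\theta,\mathbb R\theta^{\rm out})\le h^{-2k^J}/8.\tag{10}$$
Then $\|(I-\Pi)\delta_J\|\le\alpha_J/8$, by (9). So $\|(I-\Pi)v_J\|\le1/4$ and $\|\Pi v_J\|\ge1/4$. The probability of (10) is therefore at most
$$\Pr[\mathcal E^c]+\Pr[\|v_J\|<1/2]+4\,\mathbb E\|\Pi v_J\| .$$
Apply Lemma 1 with (4). Since $h\le(Qd)^C$, a large enough $C_1$ gives the claim. ∎

## Appendix D. Proofs of the Lower Bounds

**Theorem 3(a).** Give one batch each to clients 1 and 2, and give zero contexts to the others. This is possible because $t\ge K^{11}$. The server has no data, so its replies and output are functions of the messages and coins. The rewards of the other clients can be treated as public coins.

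We obtain the two-party game with $Q=2$. For $J\le c\log d$, the bound in Lemma 2 is at most $2C_1^{J+1}d^{-\gamma/2}\le0.1$. Averaging over $G_1,G_2$ yields a fixed sequence of contexts with the stated property. ∎

**Corollary 4, lower bound.** Suppose $J\le\log_k(\log n/\log d)-C'$ for a large constant $C'$. The assumption $d\ge(\log n)^C$ ensures $J\le c\log d$. By Theorem 3(a), on some instance the error exceeds $n^{-1/4}$ with probability at least $0.9$. By (1), such an output is not accurate. ∎

**Corollary 5.** Use the same two batches. The parameter $\theta_\star$ is fixed in the construction, so party 1 can simulate the next $t$ steps, including their rewards. It selects a unit vector consistent with its simulated choices, if one exists. In round $J+1$ it publishes this vector to accuracy $1/t$, using $O(d\log(dt))\le d^{k+1-\gamma}$ bits.

Under $\mathsf U$, two homogeneous halfspaces disagree on mass proportional to the angle between their normals. By (F5) and the assumed success probability, with probability at least $0.8$ the published line passes within $Cd\log t/t\le t^{-1/2}$ of $\hat\theta$.

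If $J\le\log_k(\log t/\log d)-C'$, then Lemma 2 for $J+1$ rounds bounds the probability of this event by $0.1$. This is a contradiction. ∎

**Theorem 6.** For a large integer constant $C'$, put
$$r=\Big\lfloor\log_k\frac{\log T}{\log(NBd)}\Big\rfloor-C' .$$
We may assume $r\ge3$, since otherwise the claimed bound is nonpositive for large $C$. Then $NBd\le T^{k^{-C'}}$, so $\lfloor T/B\rfloor\ge\max\{K^{11},\sqrt T\}$. Give every client a fresh independent batch in every period between updates.

Fix an update $p$ and a client $i$, and let $Q=Np$. Party 1 holds the newest batch of client $i$. Party 2 holds the newest batch of one other client. Make all remaining batches up to update $p$ public, along with all coins. Earlier communication is then determined by public information. Party 2 can simulate the server and every client except $i$.

The parties simulate update $p$, spending two rounds on each exchange with client $i$. They abort if more than $(r-1)/2$ such exchanges are requested. In round $r$, party 2 publishes the server's output to accuracy $1/T$. All messages fit in $d^{k+1-\gamma}$ bits.

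Suppose there is no abort and the update is accurate. By (1), the published vector is then within
$$T^{-1/5}\le(Qd)^{-C_1k^r}$$
of $\hat\theta$. By Lemma 2 and $d\ge(\log T)^C$, this has probability at most $0.1$.

So with probability at least $0.8$, update $p$ uses more than $(r-1)/2$ exchanges with client $i$. Summing over $i$ and $p$ gives $\mathbb EC_T\ge0.4\,NB(r-1)$. Finally, fix the contexts by averaging. ∎

## Appendix E. Proofs of the Upper Bounds

**• Local estimators.** Apply (F4) to the pooled data and to each client, with failure probability $\delta/(N+1)$ each. Apply Lemma A.1 with $f=0$ at the point $\theta_\star$. With probability at least $1-\delta$, at all times,
$$\|\hat\theta-\theta_\star\|_A^2\le\beta,\qquad\max_i\|\theta^{(i)}-\hat\theta\|_{V_i}^2\le\beta,\qquad\text{where }\beta=Cd\log(n/\delta).\tag{11}$$
The second inequality uses the triangle inequality and $V_i\preceq A$. We condition on data satisfying (11). We first use exact arithmetic and treat rounding afterwards.

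**• Taylor rounds.** Choose $\rho_0$ so that the degree-$k$ Taylor polynomial of $m$ at any $z\in[-S,S]$ has second derivative at least $c_\mu/2$ within distance $\rho_0$ of $z$. The polynomial minimized in step 3 then has Hessian at least $c_\mu A/2$ on its feasible set.

Suppose $\Delta=\hat\theta-\theta$ satisfies $\|\Delta\|\le\rho_0$, so that $\hat\theta$ is feasible. At $\hat\theta$, the gradient of the polynomial differs from $\nabla L$ by $\sum_xr_xx$, where the sum runs over all samples and $|r_x|\le C|x^\top\Delta|^k$. Since $\sum xx^\top\preceq A$,
$$\Big\|\sum_xr_xx\Big\|_{A^{-1}}\le\Big(\sum_xr_x^2\Big)^{1/2}\le C\|\Delta\|_A^k .$$
By Lemma A.1, there is a constant $C_3\ge1$ such that the next iterate satisfies
$$\|\theta^+-\hat\theta\|_A\le C_3\|\theta-\hat\theta\|_A^k.\tag{12}$$
Because $A\succeq(\lambda/c_\mu)I$, this applies whenever $\|\theta-\hat\theta\|_A$ is below a small constant.

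**• Sampled start.** It suffices that the server returns a matrix $\tilde A$ with $A/2\preceq\tilde A\preceq A$. Give each sample the score $\ell_x=\|x\|_{\tilde A^{-1}}^2+1/n$. Let $\sigma_i$ be the total score of client $i$, so that $\sum_i\sigma_i\le3d$.

Each client has an anchor $\bar\theta_i$. This is $\theta^{(i)}$ in the first sampling round, and the server's latest iterate afterwards. Client $i$ draws $q$ of its samples independently, with probabilities $p_x=\ell_x/\sigma_i$. It sends the function
$$\tilde L_i(\theta)=\nabla L_i(\bar\theta_i)^\top\theta+\frac1q\sum_{x\text{ drawn}}\frac{m(x^\top\theta)-\mu(x^\top\bar\theta_i)\,x^\top\theta}{p_x},$$
which is described by $O(qd)$ numbers. The server minimizes $\tilde L=\sum_i\tilde L_i+\frac\lambda2\|\cdot\|^2$ over $\mathcal B$.

On $\mathcal B$ we have $\nabla^2\tilde L\succeq c_\mu\hat A$, where $\hat A=\frac\lambda{c_\mu}I+\sum_{x\text{ drawn}}xx^\top/(qp_x)$ has mean $A$. After conjugation by $A^{-1/2}$, each random summand has norm at most $3d/q$. The deterministic term can be split into summands that obey the same bound. By (F3), $\hat A\succeq A/2$ except with probability $de^{-q/(24d)}$.

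The gradient of $\tilde L$ is unbiased for $\nabla L$, and the draws are independent. Therefore
$$\mathbb E\|\nabla\tilde L(\hat\theta)-\nabla L(\hat\theta)\|_{A^{-1}}^2\le\frac{k_\mu^2}q\sum_i\sigma_i\|\hat\theta-\bar\theta_i\|_{V_i}^2\le\frac{3dk_\mu^2}q\max_i\|\hat\theta-\bar\theta_i\|_{V_i}^2 .$$
By Markov's inequality and Lemma A.1, with probability at least $1-Cd^{-\gamma/4}$,
$$\|\theta^+-\hat\theta\|_A\le d^{-\gamma/8}\max_i\|\hat\theta-\bar\theta_i\|_{V_i}.\tag{13}$$

**• Rounding.** Assume $\log n\le d^c$. Since $1/p_x\le3dn$, every transmitted number has magnitude at most $(nd)^C$. Truncate each number toward zero to $\lceil d^{\gamma/3}\rceil$ binary places. Contexts then remain in the unit ball, and each message has at most $d^{k+\gamma}$ bits.

Truncation changes $A$, and the gradient and Hessian of each surrogate on $\mathcal B$, by at most $(nd)^C2^{-d^{\gamma/3}}$. Two thirds of the truncated estimate of $A$ is therefore a valid $\tilde A$. The strong convexity bounds lose at most a factor of two. Hence (12) and (13) remain valid with adjusted constants and an additive error $\omega'=2^{-d^{\gamma/4}}$.

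**Theorem 3(b).** Take $\delta=0.05$ in (11), so that $\sqrt\beta\le d$. Run $\lceil17/\gamma\rceil$ sampling rounds. By (13) and $V_i\preceq A$, the error in $A$-norm is then at most $1/d$, with overall probability at least $0.9$.

For $J\le c\log d$ we have $\omega'\le d^{-k^J}$. By (12), the error after $j$ Taylor rounds is thus at most $E_j$, where $E_0=1/d$ and $E_{j+1}=2C_3E_j^k$. This sequence satisfies
$$E_j\le(2C_3/d)^{k^j}\le d^{-k^j/2}.$$
Take $j=J-1-\lceil17/\gamma\rceil$ and use $A\succeq(\lambda/c_\mu)I$. ∎

**Corollary 4, upper bound.** Take $J=\lceil\log_k(\log n/\log d)\rceil+C'$ for a large constant $C'$. The assumptions on $d$ place $J$ in the range of Theorem 3(b), and the error is at most $n^{-3}$. By (1), the output is accurate. ∎

**Corollary 7.** Let $\theta_1$ be the merged model. Compare its merging objective with that of $\hat\theta$, and use (11). The triangle inequality gives
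$$\|\theta_1-\hat\theta\|_A^2\le4N\beta+4\lambda S^2/c_\mu .$$

A gradient step maps $\theta$ to the $A$-norm projection of $\theta-k_\mu^{-1}A^{-1}\nabla L(\theta)$ onto $\mathcal B$. This map fixes $\hat\theta$. It contracts the $A$-norm by a factor $1-c_\mu/k_\mu$, because $c_\mu A\preceq\nabla^2L\preceq k_\mu A$. After $O(\log(2+N\beta))$ steps, the error is at most $1/(2C_3)$ and small enough for (12) to apply.

With $k=2$, a further $j$ Taylor rounds reduce the error to at most $2^{-2^j}$. By (1), $\log_2\log n+O(1)$ such rounds give an accurate point. The total is $O(\log(Nd\log(T/\delta)))$ rounds, and the confidence bound follows from (11).

When $\log(NT/\delta)\le d^c$, the same truncation can be applied to messages in both directions. It perturbs the merging objective by at most one, and adds $O(\omega')$ to the error of each later step. The protocol then also meets the bit limit of Theorem 6. ∎
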